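# Recovering a spiking model from its frequency response: rigidity of the devil's staircase for analytic contracting gap maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a periodically pulsed integrate-and-fire cell can be identified from its firing-rate, known exactly as a function of the frequency at constant dose. The answer rests on a rigidity theorem for period-adding bifurcations. If two analytic one-parameter families of increasing, contracting circle maps with one discontinuity have the same rotation number on an interval where it is not constant, then they are analytically conjugate at every parameter.

We apply this to one-dimensional cells with a decreasing vector field and a subthreshold equilibrium, driven by a known square wave. An analytic cell is determined, among analytic cells, by any frequency band on which the number of spikes per period is positive and not constant. Without analyticity the answer depends on how the dose is conserved. At fixed pulse duration, the low-frequency response determines every $C^1$ cell. At fixed amplitude and subcritical dose, every $C^\infty$ cell shares its whole response with an infinite-dimensional family. Above the critical dose the mechanism behind this ambiguity disappears, certain exponential cells are determined among all $C^\infty$ cells, and the linear cell is infinitesimally rigid.

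## 1 Introduction

An excitable cell that receives a fixed dose in periodic pulses responds differently to different frequencies. In endocrine experiments this dependence is what one measures, usually over a limited range [3]. Granados and Krupa [5] described it for integrate-and-fire cells: the number of spikes per period follows a devil's staircase, and the firing-rate has a preferred frequency. They proposed using this description to tune a model to an observed response. This raises the inverse question, which we study here: how much of the model does the response determine?

One might expect the answer to be very little. The number of spikes per period is a rotation number, so it is only a topological invariant. At almost every frequency the dynamics reduces to an attracting periodic orbit, which survives all small changes of the model.

Our main result, Theorem 3.1, shows that in the analytic category the positions of the steps determine the dynamics. Any non-constant piece of the staircase, however short, determines the whole family of maps up to analytic conjugacy, and hence the rest of the staircase. The theorem holds for all analytic families of increasing, contracting circle maps with one discontinuity, which is the standard setting of period adding [4]. It assumes neither monotonicity nor transversality in the parameter. For integrate-and-fire cells we then remove the conjugacy and recover the vector field and the threshold. For smooth cells we find a change of behaviour at the critical dose of [5].

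Earlier work on these maps treats the direct problem: the structure of the staircase [4, 6, 8, 9], the size of the unlocked set [8, 13], and explicit formulas in the affine case [10]. We know of no previous inverse theorem for them. Several of our ideas have precedents elsewhere. Invariants of families are read from cascades of bifurcation values in [7]. Periodic orbits that linger near a given orbit are used for inverse problems in billiards in [2]. Equal multipliers imply smooth conjugacy for expanding maps [12]; here the multipliers are not given, and they come from orbits that exist at different parameters. The covering argument in §4.4 is of the kind used in [8, 13], and Theorem 4.4(iii) is an analogue of Ambarzumian's theorem [1].

The model and the results are presented in §2. The rigidity theorem is proved in §3 and applied to cells in §4. The linear cell is treated in §5.

## 2 The model, definitions and main results

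We consider
$$\dot x=f(x)+I(t),\qquad x=\theta\longrightarrow x=0 .$$
The input has period $T$. It equals $A>0$ during a pulse of length $dT$, with $0<d<1$, and vanishes during the pause that follows. A *cell* is a pair $(f,\theta)$, with $f\in C^1([0,\theta])$, that satisfies the hypotheses of [5]:

- **H.1** $f(\bar x)=0$ for some $\bar x\in(0,\theta)$.
- **H.2** $f'<0$ on $[0,\theta]$.

The cell is *smooth* if $f\in C^\infty([0,\theta])$, and *analytic* if $f$ is real-analytic near $[0,\theta]$.

The *firing-rate* $r(T)$ is the mean number of spikes per unit time, and the *firing-number* is $\eta(T)=Tr(T)$. The *dose* is $Q=Ad$ and the *critical dose* is $Q_c=-f(\theta)$. Spiking requires $A>Q_c$. As in [5], the dose is conserved in one of two ways:

- *Width correction:* $A$ and $d$ are fixed.
- *Amplitude correction:* $Q$ and $\Delta=dT$ are fixed, so that $A=QT/\Delta$ and $T>\Delta$.

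Whenever two cells are compared, they receive the same inputs. Objects attached to the second cell, or to a second family of maps, carry a tilde.

**Definition 2.1.** A *gap family* on an open interval $J$ is a $C^1$ function $F:[0,1]\times J\to\mathbb R$ with $0<\partial_uF<1$. It is *analytic* if it is real-analytic near $[0,1]\times J$. Its lifts are
$$\mathfrak s_\pm(u+l)=F(u,T)+l,\qquad l\in\mathbb Z,$$
where $u\in[0,1)$ for $\mathfrak s_+$ and $u\in(0,1]$ for $\mathfrak s_-$.

The lifts are strictly increasing and differ only at the integers, where they jump upwards. By [11], the rotation number $\eta(T)=\lim_n\mathfrak s_\pm^n(u)/n$ exists, does not depend on $u$ or on the sign, and is continuous in $T$. We will see that the firing-number is such a rotation number. We often omit $T$, and primes denote derivatives in the state variable.

**Definition 2.2.** Two gap families are *conjugate at $T$* if there is an analytic diffeomorphism $h$ of $\mathbb R$ such that $h(0)=0$, $h(u+1)=h(u)+1$, and $h\circ F=\tilde F\circ h$ on $[0,1]$.

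Such an $h$ conjugates the lifts, so $\eta(T)=\tilde\eta(T)$.

**Definition 2.3.** Consider a smooth cell under width correction, with $A>Q_c$. Let $V$ be an open interval with closure in $(0,\theta)\setminus\{\bar x\}$. We call $V$ *blind* for a set of periods if $\tilde r=r$ on that set for every smooth cell $(\tilde f,\theta)$ with $\tilde f=f$ outside $V$ and
$$\int_V\frac{dx}{\tilde f}=\int_V\frac{dx}{f},\qquad \int_V\frac{dx}{\tilde f+A}=\int_V\frac{dx}{f+A}.\tag{2.1}$$

There are many such cells. Take any $\chi\in C_c^\infty(V)$ orthogonal to the two independent functions $f^{-2}$ and $(f+A)^{-2}$. The implicit function theorem gives a smooth curve $f+\varepsilon\chi+O(\varepsilon^2)$ of cells satisfying (2.1).

We prove the following.

1. Two analytic gap families whose rotation numbers agree and are not constant on some open interval are conjugate at every parameter (Theorem 3.1).
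2. Under amplitude correction, the response for large $T$ determines every cell (Theorem 4.1).
3. Under either correction, an analytic cell is determined among analytic cells by any open interval of periods on which $\eta$ is positive and not constant (Theorem 4.2).
4. Under width correction with $Q<Q_c<A$, almost every point of $(0,\theta)$ lies in an interval that is blind for all periods. This holds for every smooth cell (Theorem 4.3).
5. Under width correction with $Q>Q_c$, no smooth cell has such an interval. The cells $f=Ce^{-kx}-Q$ are determined among all smooth cells, and the linear cell is infinitesimally rigid (Theorem 4.4 and Proposition 5.1).

## 3 Bifurcation analysis

**Theorem 3.1.** *Let $F$ and $\tilde F$ be analytic gap families on $J$. Suppose that $\eta=\tilde\eta$ on an open subinterval on which $\eta$ is not constant. Then the families are conjugate at every $T\in J$. In particular, $\eta=\tilde\eta$ on $J$.*

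We first describe the steps that accumulate at the end of a given step. From them we construct the conjugacy for nearby parameters, and then we continue it to all of $J$.

### 3.1 Edges of the steps

In this subsection $F$ need not be analytic. Since the lifts are increasing,
$$\mathfrak s_+^q(u)\ge u+p\ \Rightarrow\ \eta\ge p/q,\qquad \mathfrak s_-^q(u)\le u+p\ \Rightarrow\ \eta\le p/q.\tag{3.1}$$
Suppose that $\eta=p/q$ in lowest terms. The orbits of $\mathfrak s_+^q-p$ are then monotone and bounded. The limit of such an orbit is a fixed point of $\mathfrak s_+^q-p$ or of $\mathfrak s_-^q-p$.

An *edge* is a boundary point in $J$ of a set $\{\eta=p/q\}$. A periodic orbit that avoids the integers persists when $T$ varies. Hence at an edge either
$$\mathfrak s_+^q(0)=p\quad(\text{type }\mathcal R)\qquad\text{or}\qquad \mathfrak s_-^q(0)=p\quad(\text{type }\mathcal L).$$
We call this periodic orbit the *colliding orbit*.

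At an edge of type $\mathcal R$, a small $u>0$ satisfies $\mathfrak s_\pm^q(u)<u+p$ along an orbit segment that avoids the integers. This inequality persists, so $\eta\le p/q$ nearby. In the same way, $\eta\ge p/q$ near an edge of type $\mathcal L$. Thus every edge has exactly one type, and the type can be read from $\eta$.

Replacing $F(u)$ by $1-F(1-u)$ changes the sign of $\eta$ and exchanges the types. It therefore suffices to study type $\mathcal R$.

### 3.2 The cascade of steps at an edge

Let $F$ be analytic, and let $T_*$ be an edge of type $\mathcal R$ with $\eta(T_*)=p/q$. List the colliding orbit and its integer translates in increasing order as $(c_i)_{i\in\mathbb Z}$, so that
$$c_0=0,\qquad c_{i+q}=c_i+1,\qquad \mathfrak s_+(c_i)=c_{i+p}.$$
Put $X_i=[c_i,c_{i+1}]$, and let $F_i(u,T)=F(u-l,T)+l$ with $l=\lfloor i/q\rfloor$. At $T_*$ the branch $F_i$ maps $X_i$ into $X_{i+p}$. Hence
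$$F_{i+(q-1)p}\circ\cdots\circ F_{i+p}\circ F_i-p$$
is a contraction of $X_i$ that fixes $c_i$. This fixed point continues analytically to all $T$ near $T_*$, whether or not it remains a periodic point of the lifts. Let $\lambda(T)\in(0,1)$ be its multiplier, and put $\mu=\lambda^{1/q}$.

Koenigs' linearization gives coordinates $K_i$, analytic near $X_i\times\{T_*\}$, which vanish at the continued fixed points and have $K_i'>0$. We normalize them so that
$$K_{i+p}\circ F_i=\mu K_i,\qquad K_{i+q}(u+1)=K_i(u).\tag{3.2}$$
They may still be multiplied by a common positive analytic function of $T$.

The transition maps $G_i=K_{i-1}\circ K_i^{-1}$ are analytic near $(0,T_*)$, and satisfy $G_i>0$, $G_i'>0$ and $G_{i+q}=G_i$. If $q\nmid i$, then $F_{i-1}=F_i$, and so $G_{i+p}(\mu z)=\mu G_i(z)$. Since $p$ and $q$ are coprime, all the $G_i$ are determined by $\mu$ and by $G:=G_0$.

Let $B(T)=K_0(0,T)$ be the coordinate of the discontinuity, so that $B(T_*)=0$. Finally, put
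$$\mathcal P=\{n\ge1:\ np\equiv1 \bmod q\},\qquad \eta_n=\frac pq-\frac1{qn}.$$
For $n\in\mathcal P$, the fraction $\eta_n$ has denominator $n$ in lowest terms.

**Lemma 3.1.** *Let $T$ be close to $T_*$. If $B\le0$, then $\eta=p/q$. If $B>0$, then $\eta<p/q$, and for $n\in\mathcal P$*
$$\eta=\eta_n\iff a\le n\le b+q,$$
*where*
$$a(T)=\frac{\log\big(B/G(B)\big)}{\log\mu},\qquad b(T)=\frac{\log\big(B/G(\lambda B)\big)}{\log\mu}.$$

*Proof.* If $B\le 0$, the continued orbit is a periodic orbit of $\mathfrak s_+$.

Suppose that $B>0$. Take a point with $K_0$-coordinate $z\in[\lambda B,B]$. It lies at $0$ or slightly to its left, and its $K_{-1}$-coordinate is $G(z)$. For $j\ge0$ put $i=jp-1$, and let $v_j$ be the point with $K_i$-coordinate $\mu^jG(z)$. It lies close to $X_i$, uniformly in $j$, and $v_{j+1}=F_i(v_j)$.

We have $F_i(v_j)=\mathfrak s_-(v_j)$ as long as $l<v_j\le l+1$, where $l=\lfloor i/q\rfloor$. The upper inequality is in question only when $q\mid i+1$. There it reads $\mu^jG(z)\le G(B)$, which is true. The lower inequality is in question only when $j\in\mathcal P$, and there it reads $\mu^jG(z)>B$.

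The orbit therefore follows $(v_j)$ until the first $n=n(z)\in\mathcal P$ with $\mu^nG(z)\le B$. Since $B$ is small, $n>q$, and so $\mu^nG(z)\in(\lambda B,B]$. The orbit has returned to its initial window, translated by the integer $(np-1)/q$. The return times are bounded for fixed $T$. If $\bar n$ is their mean along an orbit, then
$$\eta=\frac pq-\frac1{q\bar n}<\frac pq .$$

The number $n(z)$ is the least element of $\mathcal P$ that is at least $\log(B/G(z))/\log\mu$. This quotient lies in $[b,a]$, and $0<a-b<1$ near $T_*$. Hence $n(z)$ takes at most two values, which are consecutive in $\mathcal P$. If $\bar n=n\in\mathcal P$, there must be arbitrarily long runs of returns of length $n$. The contraction $z\mapsto\mu^nG(z)$ then has its fixed point in $[\lambda B,B]$.

Conversely, such a fixed point gives a periodic orbit with rotation number $\eta_n$. It is an orbit of $\mathfrak s_+$ if the fixed point is $\lambda B$, and of $\mathfrak s_-$ otherwise. The fixed point lies in $[\lambda B,B]$ exactly when $\mu^nG(B)\le B$ and $\mu^nG(\lambda B)\ge\lambda B$. These are the stated inequalities. ∎

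### 3.3 From the cascade to a conjugacy

**Lemma 3.2.** *Suppose that two analytic gap families satisfy $\eta=\tilde\eta$ near an edge $T_*$. Then the continued colliding orbits have the same multiplier, $\lambda=\tilde\lambda$, near $T_*$. If the edge has type $\mathcal R$, then also $B/G(B)=\tilde B/\tilde G(\tilde B)$.*

*Proof.* The edge has the same type for both families, and we may assume it is $\mathcal R$. By Lemma 3.1, $B$ is not identically zero, so it vanishes to a finite order $\nu\ge1$. We can choose $t=\pm(T-T_*)$ so that $B$ and $\tilde B$ are positive for small $t>0$.

Both $a$ and $b$ have the form
$$\frac{\nu}{\log\mu}\,\log t+(\text{a function analytic at }t=0).$$
They increase strictly to $+\infty$ as $t$ decreases to $0$. For large $n\in\mathcal P$, the step $\{\eta=\eta_n\}$ on this side of $T_*$ is therefore an interval. Its nearer endpoint solves $a=n$, and its farther endpoint solves $b=n-q$. Consequently $a-\tilde a$ and $b-\tilde b$ each vanish along a sequence $t\to0$.

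If $\alpha$ and $\beta$ are analytic at $0$ and $\alpha\log t+\beta$ has zeros accumulating at $0^+$, then $\alpha=\beta=0$. Otherwise $\log t$ would agree with a meromorphic function along a sequence tending to $0$. Thus
$$a=\tilde a,\qquad b=\tilde b,\qquad \nu/\log\mu=\tilde\nu/\log\tilde\mu .$$
Since $G'>0$, the analytic function
$$a-b=\frac{\log\big(G(\lambda B)/G(B)\big)}{\log\mu}$$
vanishes to order exactly $\nu$. Hence $\nu=\tilde\nu$ and $\mu=\tilde\mu$. The last assertion follows from $B/G(B)=\mu^a$ and analyticity. ∎

**Proposition 3.1.** *Under the hypothesis of Lemma 3.2, the families are conjugate at every $T$ near $T_*$.*

*Proof.* Assume again that the edge has type $\mathcal R$. We apply Lemma 3.2 to the edges of the cascade itself.

Let $\zeta(s,T)$ be the analytic solution of $\zeta=sG(\zeta,T)$ near $(0,T_*)$. Let $T_n$ solve $a(T_n)=n$. For both families this is an edge of type $\mathcal L$ with rotation number $\eta_n$. In the coordinate $K_0$, the composition of branches along its colliding orbit is $z\mapsto\mu^nG(z)$. The continued multiplier is therefore $\mu^nG'(\zeta(\mu^n))$. By Lemma 3.2,
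$$G'\big(\zeta(s)\big)=\tilde G'\big(\tilde\zeta(s)\big)\tag{3.3}$$
for $s=\mu(T)^n$ and $T$ near $T_n$.

For large $n$, both sides are analytic in $T$ on an interval about $T_*$ that does not depend on $n$. The equality extends to that interval. For each fixed $T$ the numbers $\mu(T)^n$ accumulate at $0$, so (3.3) holds for all small $s$.

Differentiating $\zeta=sG(\zeta)$ gives
$$\frac{s\,\partial_s\zeta}{\zeta}=\frac1{1-sG'(\zeta)} .$$
By (3.3), the ratio $\tilde\zeta/\zeta$ does not depend on $s$. It equals the positive analytic function $\tilde G(0)/G(0)$ of $T$. Divide all the $\tilde K_i$ by this function. Then $\tilde\zeta=\zeta$, so $\tilde G=G$, and hence $\tilde G_i=G_i$ for every $i$. The rescaling does not change $\tilde B/\tilde G(\tilde B)$. Since $z/G(z)$ is injective near $0$, Lemma 3.2 gives $\tilde B=B$.

At $T_*$ we have $K_i(X_i)=[0,G_{i+1}(0)]=\tilde K_i(\tilde X_i)$. We can therefore define $h=\tilde K_i^{-1}\circ K_i$ near $X_i\times\{T_*\}$. These definitions agree near each $c_i$, because $\tilde G_i=G_i$. They form an analytic diffeomorphism of $\mathbb R$. By (3.2), it commutes with the unit translation and satisfies $h\circ F_i=\tilde F_i\circ h$. Finally, $h(0)=0$ because $\tilde B=B$. ∎

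### 3.4 Continuation in the parameter

The continuation must cross infinitely many bifurcations, as well as parameters with irrational rotation number. The next statement covers all of them.

**Proposition 3.2.** *Suppose that two analytic gap families are conjugate at parameters $T_k\to T_0\in J$, with $T_k\neq T_0$. Then they are conjugate at every $T$ near $T_0$.*

*Proof.* Let $h_k$ be the conjugacies. Write $N\phi=\phi''/\phi'$, so that $N(\phi\circ\psi)=(N\phi\circ\psi)\psi'+N\psi$.

*Charts along an itinerary.* Choose $\epsilon>0$, $\gamma<1$, $M>0$ and a complex disc $D$ about $T_0$ with the following property. For $u$ in the complex $\epsilon$-neighbourhood of $[0,1]$ and $T,T'\in D$, both families are holomorphic and satisfy
$$|F'|\le\gamma,\qquad |NF|\le(1-\gamma)M,\qquad |F(u,T)-F(u,T')|<(1-\gamma)\epsilon .$$

An *itinerary* of $w\in[0,1]$ at a real $T'\in D$ is a sequence of integers $n_j$ such that the points $w_0=w$, $w_{j+1}=F(w_j,T')-n_j$ lie in $[0,1]$. The maps
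$$\Phi_j=(F-n_{j-1})\circ\cdots\circ(F-n_0)$$
are then defined for $|u-w|<\epsilon$ and all $T\in D$, and $|\Phi_j-w_j|<\epsilon$. The functions $N\Phi_j=\sum_{i<j}(NF\circ\Phi_i)\Phi_i'$ converge uniformly. Define the holomorphic function $\Psi(u,T)$ by
$$\Psi(w)=0,\qquad\Psi'(w)=1,\qquad N\Psi=\lim_j N\Phi_j .$$
It satisfies $|N\Psi|\le M$.

*Compactness.* Take $T=T'=T_k$ and $h=h_k$. An itinerary of $w$ for $F$ is an itinerary of $h(w)$ for $\tilde F$, and $h\circ\Phi_j=\tilde\Phi_j\circ h$ near $w$. Apply $N$ and let $j\to\infty$. Since $Nh$ is bounded and $\Phi_j'\to0$, we get
$$N\Psi=N(\tilde\Psi\circ h)\tag{3.4}$$
at $w$. As $w$ is arbitrary, $|Nh|\le M(1+h')$ everywhere. Integrating, and using that $h'$ has mean one, we obtain
$$e^{-2M}\le h'\le e^{2M},\qquad |Nh|\le M(1+e^{2M}).\tag{3.5}$$

By analyticity, the conjugacy equation now holds on the real $\epsilon e^{-2M}$-neighbourhood of $[0,1]$. Hence (3.4) holds for real $|u-w|<\epsilon e^{-2M}$, and there $h=\tilde\Psi^{-1}(h'(w)\Psi)$. The bounds on $N\Psi$ and $N\tilde\Psi$ show that this formula extends $h$ to a complex disc of fixed radius, with a fixed bound. By Montel's theorem, we may assume that $h_k$ converges to a conjugacy $h_0$ at $T_0$.

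*Interpolation in $T$.* For $w\in[0,1]$, now use an itinerary at $T'=T_0$ to define $\Psi$ near $(w,T_0)$ and $\tilde\Psi$ near $(h_0(w),T_0)$. If $u$ is real and close to $w$ and $k$ is large, all the $\Phi_j(u,T_k)$ stay within $\epsilon e^{-2M}$ of $[0,1]$. The derivation of (3.4) then gives constants $\alpha_k,\beta_k$ with
$$\tilde\Psi(h_k(u),T_k)=\alpha_k\Psi(u,T_k)+\beta_k\tag{3.6}$$
on a neighbourhood of $w$ that does not depend on $k$.

Call a point $v$ *tracked* if there are analytic functions $v(T)$ and $\tilde v(T)$ near $T_0$ such that $v(T_0)=v$ and $h_k(v(T_k))=\tilde v(T_k)$ for large $k$. Let $\mathcal W\subset[0,1]$ be the closed set of accumulation points of tracked points.

If $w\in\mathcal W$, insert two distinct tracked points near $w$ into (3.6) and solve for the constants. We find $\alpha_k=\alpha(T_k)$ and $\beta_k=\beta(T_k)$, with $\alpha,\beta$ analytic at $T_0$. Hence
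$$H=\tilde\Psi^{-1}(\alpha\Psi+\beta)$$
is analytic near $(w,T_0)$, and $H(\cdot,T_k)=h_k$ for large $k$. In particular, all points near $w$ are tracked. So $\mathcal W$ is also open in $[0,1]$.

To see that $\mathcal W$ is not empty, note that $F:[0,1]\to\mathbb R/\mathbb Z$ is injective. Follow the orbits of the endpoints $0$ and $1$ at $T_0$. If both reached an integer, then tracing back from their first arrivals would identify one endpoint with the other or with an interior point. So one of these orbits stays in $(0,1)$ after its start. By injectivity it is infinite. All its points are tracked, since every $h_k$ fixes $0$ and $1$. Thus $\mathcal W=[0,1]$.

The local functions $H$ agree on overlaps at the parameters $T_k$, and hence for all $T$ near $T_0$. For the same reason $H(0,T)=0$, and $H(u+1,T)=H(u,T)+1$ near $u=0$. Extend $H$ to $\mathbb R$ by this relation. The conjugacy equation holds at the $T_k$, and therefore near $T_0$. Finally, $H'>0$ near $T_0$ by (3.5). ∎

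*Proof of Theorem 3.1.* Since $\eta$ is continuous and not constant on the given subinterval, that subinterval contains an edge. Consider the set of accumulation points in $J$ of parameters at which the families are conjugate. It is closed in $J$, and it is not empty by Proposition 3.1. By Proposition 3.2 it is open, and the families are conjugate at each of its points. It is therefore all of $J$. ∎

**Corollary 3.1.** *Suppose that the analytic gap families $F_0(u)+T$ and $\tilde F_0(u)+T$ have the same non-constant rotation number on some open interval. Then $F_0=\tilde F_0$.*

*Proof.* Apply Theorem 3.1 with $J=\mathbb R$. Along the step $\eta=0$, the fixed point $w(T)$ runs from $0$ to $1$ with speed $1/(1-\lambda(T))$, where $\lambda$ is its multiplier. Conjugacies preserve multipliers, so $w=\tilde w$. Now use $F_0(w(T))=w(T)-T$. ∎

## 4 Recovery of the cell

### 4.1 The stroboscopic map

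For $A>Q_c$ put
$$\delta=\int_0^\theta\frac{dx}{f+A},\qquad u=\frac1\delta\int_0^x\frac{dx}{f+A}.$$
During a pulse $\dot u=1/\delta$, and the reset is reduction modulo $1$. During a pause
$$\dot u=g(u):=\frac{f}{\delta(f+A)},\qquad g'(u)=\frac{Af'}{f+A}<0 .$$
Let $\varphi_t$ be the flow of $g$. The map from the end of one pulse to the end of the next is
$$F(u,T)=\varphi_{(1-d)T}(u)+\frac{dT}{\delta},\tag{4.1}$$
and its integer part counts the spikes.

Under either correction, (4.1) is a gap family whose rotation number is the firing-number. It is analytic if the cell is. In this coordinate the map contracts for every $T$, so the restriction on $T$ made in [5, 6] is not needed.

The pair $(\delta,g)$ determines the cell through
$$f+A=\frac{A}{1-\delta g},\qquad \frac{dx}{du}=\delta\,(f+A).\tag{4.2}$$

### 4.2 Amplitude correction

**Theorem 4.1.** *Under amplitude correction, two cells with $r(T)=\tilde r(T)$ for all large $T$ are equal.*

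*Proof.* Since $F(u)-u$ is decreasing, $\eta\ge n$ is equivalent to $F(0)\ge n$ for integer $n$. Also $F(0,T)\to\infty$ as $T\to\infty$. There is thus a sequence $T_n\to\infty$ with $F(0,T_n)=n=\tilde F(0,T_n)$. Put
$$U^+(A)=\int_0^{\bar x}\frac{dx}{f+A},\qquad U^-(A)=\int_{\bar x}^\theta\frac{dx}{f+A},\qquad R=\frac{\Delta+U^+}{U^++U^-}.$$
After a pause the state is exponentially close to $\bar x$. Hence $F(0,T)=R(QT/\Delta)+O(e^{-cT})$ for some $c>0$.

The function $R-\tilde R$ is meromorphic at $A=\infty$, and it decays faster than any power along a sequence. It therefore vanishes identically. Since $R/(R-1)=(\Delta+U^+)/(\Delta-U^-)$, we obtain
$$\frac{\Delta+U^+}{\Delta+\tilde U^+}=\frac{\Delta-U^-}{\Delta-\tilde U^-}\tag{4.3}$$
near infinity.

For non-real $A$, the numerator and the denominator on the left lie in the same open half-plane. For $A>0$ both are positive. So the left side is holomorphic on $\mathbb C\setminus(-\infty,0]$ and takes no value in $(-\infty,0]$. The same holds for the right side on $\mathbb C\setminus[0,\infty)$. By (4.3), the two sides define one holomorphic function on $\mathbb C\setminus\{0\}$ with values in a slit plane. A slit plane is conformally a disc, so the function is constant by Liouville's theorem. Its value at infinity is $1$.

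Thus $U^\pm=\tilde U^\pm$. Expanding $U^++U^-$ at infinity gives
$$\int_0^\theta f^k\,dx=\int_0^{\tilde\theta}\tilde f^k\,dx,\qquad k\ge0 .$$
So $\theta=\tilde\theta$, and $f$ and $\tilde f$ have the same distribution. Both are continuous and decreasing, so they are equal. ∎

### 4.3 Analytic cells and narrow bands

Consider a smooth cell and a fixed $A>Q_c$. Let $\bar u$ be the zero of $g$, and put $\kappa=-g'(\bar u)$. Let $K$ be the smooth increasing coordinate on $[0,1]$ that linearizes the flow:
$$K\circ\varphi_t=e^{-\kappa t}K,\qquad K'(\bar u)=1,\qquad g=-\kappa K/K'.\tag{4.4}$$

**Theorem 4.2.** *Under either correction, suppose that two analytic cells satisfy $r=\tilde r$ on an open interval of periods on which $\eta$ is positive and not constant. Then the cells are equal.*

*Proof.* Both cells spike on this interval, so $A>\max(Q_c,\tilde Q_c)$ there. Under amplitude correction, Theorem 3.1 extends the equality $r=\tilde r$ to all larger periods, and Theorem 4.1 applies.

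Under width correction, Theorem 3.1 gives conjugacies $h_T$ for all $T>0$. We let $T\to\infty$. By (4.4), $F'$ is comparable to $e^{-\kappa(1-d)T}$, and $NF\to NK$ uniformly. The derivation of (3.5) uses only bounds on $F'$ and $NF$ on $[0,1]$ for the two families. So (3.5) holds with one $M$ for all large $T$.

The identity $(h_T'\circ F)F'=(\tilde F'\circ h_T)h_T'$ now shows that $\kappa=\tilde\kappa$. Applying $N$ to the conjugacy equation shows that $N(\tilde K\circ h_T)\to NK$ uniformly. Since $h_T$ fixes $0$ and $1$, it converges uniformly to a map $h$ for which $\tilde K\circ h$ is an affine function of $K$ on $[0,1]$.

Evaluating the conjugacy equation at $\bar u$, we find that
$$h\big(\bar u+dT/\delta\big)-dT/\tilde\delta$$
converges to the zero of $\tilde g$. The function $h(u)-u$ is periodic and vanishes at $0$. Boundedness forces $\delta=\tilde\delta$, and convergence then forces $h(u)=u$. It follows that $\tilde g(\bar u)=0$, and so $\tilde K=K$ by the normalization. Now (4.4) gives $\tilde g=g$, and (4.2) finishes the proof. ∎

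### 4.4 Smooth cells and blind intervals

From now on we use width correction, with $A>Q_c$, and all cells are smooth. We need a quantitative form of the monotonicity in $T$ discussed in [5].

**Lemma 4.1.** *Fix $u_0\in[0,1]$ and integers $n_j$, and put $u_{j+1}=F(u_j,T)-n_j$. Suppose that at some $T$ we have $u_1,\dots,u_{k}\in[0,1]$ and $u_k=1$, with $k\ge1$. Then $\partial_Tu_k\ge\sigma(T)$, where $\sigma$ is a positive continuous function that depends only on the cell, $A$ and $d$. Moreover, $\eta$ is non-decreasing.*

*Proof.* Put $\tau=(1-d)T$ and $y_j=T\partial_Tu_j+1-u_j$. From (4.1),
$$y_{j+1}=\varphi_\tau'(u_j)\,y_j+e(u_j,\tau)+n_j,$$
where
$$e(u,\tau)=1-\varphi_\tau(u)-(1-u)\varphi_\tau'(u)+\tau g(\varphi_\tau(u)).$$
This function satisfies $e(u,0)=0$ and
$$\partial_\tau e=g'(\varphi_\tau)\,e+|g'(\varphi_\tau)|\,(1-\varphi_\tau).$$
Hence $e>0$ for $\tau>0$. We have $y_0\ge0$, and $n_j\ge0$ because $F>0$. Therefore $T\partial_Tu_k=y_k\ge\min_ue(u,\tau)>0$.

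Apply this to the colliding orbit at an edge with $\eta=p/q$, writing its arrival at an integer as $u_q=1$. For slightly larger periods we get $\mathfrak s_+^q(0)>p$, and so $\eta\ge p/q$. Thus the continuous function $\eta$ never drops below a rational value that it has reached. It is therefore non-decreasing. ∎

By (4.1), $\eta\to0$ as $T\to0$ and $\eta\to\infty$ as $T\to\infty$. Each positive rational value is thus taken on a compact interval, whose left edge has type $\mathcal R$ and whose right edge has type $\mathcal L$. Moreover,
$$\partial_TF(1,0)=\frac{Q-Q_c}{\delta\,(A-Q_c)} .$$
So $\eta$ vanishes for small $T$ if $Q<Q_c$, and it is positive for all $T$ if $Q>Q_c$, in agreement with [5].

**Theorem 4.3.** *Let a smooth cell be driven with width correction and $A>Q_c$. For every $T_{\min}>0$, almost every point of $(0,\theta)$ lies in an interval that is blind for all $T\ge T_{\min}$. If $Q<Q_c$, almost every point lies in an interval that is blind for all $T>0$.*

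*Proof.* Fix an edge $T_1$. Let $\Lambda$ be the set of states occupied, at the beginning or the end of a pulse, by the colliding orbits of the edges $T\ge T_1$. We claim that $\overline\Lambda$ has measure zero.

Consider first the edges in a compact interval $[T_1,T_2]$, on which $F'\le\gamma<1$. Remove from this interval the steps with denominator at most $n$. These contribute finitely many points to $\Lambda$. By monotonicity, $O(n^2)$ intervals remain. Let $J'$ be one of them.

By (3.1), for $T\in J'$ and $1\le j\le n$ the interval $[\mathfrak s_-^j(0),\mathfrak s_+^j(0)]$ contains no integer. This has three consequences.

- The $2n$ points $\mathfrak s_\pm^j(0)$ are $C^1$ functions on $J'$, with derivatives bounded by $\max|\partial_TF|/(1-\gamma)$.
- Up to endpoints, the images $\mathfrak s_\pm^n(\mathbb R)$ modulo $1$ are the complement of these $n$ intervals, and they have measure at most $\gamma^n$. So every periodic point lies within $\gamma^n$ of one of the $2n$ points, modulo $1$.
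- The point $1$ has a backward orbit of length $n$ that avoids the integers. Its last point $v(T)$ is $C^1$ on $J'$ and stays between two consecutive integers. Implicit differentiation and Lemma 4.1 give $\partial_Tv\le-\sigma(T)\gamma^{-n}$. Hence $|J'|=O(\gamma^n)$.

The states at the beginning of a pulse are obtained by subtracting $dT/\delta$ modulo $1$. So the contribution of $[T_1,T_2]$ to $\Lambda$ is covered by a finite set and $O(n^3)$ closed intervals of length $O(\gamma^n)$. Letting $n\to\infty$ shows that its closure is null.

As $T\to\infty$, the states at the beginning of a pulse tend to $\bar u$. The states at the end of a pulse lie, modulo $1$, in the interval $F([0,1])$. This interval shrinks to a point, and at an edge it contains an integer. So the contributions of large periods accumulate only at $0$, $\bar u$ and $1$. This proves the claim.

Now take an interval $V$ of values of $x$ whose closure avoids $\overline\Lambda$, and take $\tilde f$ as in Definition 2.3. Whenever a colliding orbit enters $V$, it crosses all of $V$ within one pulse or within one pause. By (2.1), the crossing takes the same time for both cells. The orbit therefore persists, and $\tilde\eta=\eta$ at every edge $T\ge T_1$. Both functions are non-decreasing, so they agree between the two edges of each step. They also agree where $\eta$ is irrational, by comparison with nearby rational values. Hence $\tilde\eta=\eta$ on $[T_1,\infty)$.

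If $\eta(T_{\min})>0$, we can choose $T_1\le T_{\min}$. If $\eta$ vanishes somewhere, as it does when $Q<Q_c$, we choose its largest zero as $T_1$. Both firing-numbers then vanish on $(0,T_1]$. ∎

### 4.5 Above the critical dose

**Lemma 4.2.** *If two smooth cells have the same response for large $T$, their vector fields have the same Taylor series at the reset, and the same Taylor series at their thresholds.*

*Proof.* Put $L=K^{-1}$ and $\varrho=e^{-\kappa(1-d)T}$, so that $F(u)=L(\varrho K(u))+dT/\delta$. At the left edge of the step $\eta=n$,
$$L(\varrho K(0))=n-dT/\delta .$$
As $n\to\infty$, this relation determines in turn $\delta$, $\bar u$, $\kappa$, $K(0)$ and the Taylor series of $L$ at $0$. The right edges, where $F(1)=n+1$, then determine $K(1)$.

At the left edge of $\eta=n+\frac12$, the point $v=F(0)-n$ lies in $(0,1)$ and satisfies $F(v)=n+1$. Hence
$$1-v=F(v)-F(0)\sim\varrho\,\big(K(1)-K(0)\big).$$
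The equation defining $v$ gives $\tilde v-v=O(\varrho^\infty)$. The equation $F(v)=n+1$ gives $\tilde K(\tilde v)-K(v)=O(\varrho^\infty)$. So $\tilde K-K$ vanishes to infinite order at $1$.

At the right edge, the point $v=F(1)-n-1$ satisfies $F(v)=n+1$ and $v\sim\varrho(K(1)-K(0))$. The same argument shows that $\tilde K-K$ vanishes to infinite order at $0$. Now use (4.4) and (4.2). ∎

For $Q>Q_c$, let $T_m$ denote the left edge of the step $\eta=1/m$. Then $T_m\to0$. At this period, the trajectory that starts from $x=0$ at the beginning of a pause first reaches $\theta$ at time $mT_m$.

**Theorem 4.4.** *Let a smooth cell be driven with width correction and $Q>Q_c$.*

*(i) Every smooth cell with the same response for all $T$ has the same values of*
$$\hat\delta=\int_0^\theta\frac{dx}{f+Q}\qquad\text{and}\qquad E=\int_0^\theta\frac{f'^2}{(f+Q)^3}\,dx .$$

*(ii) No interval is blind for all $T>0$.*

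*(iii) If $f(x)=Ce^{-kx}-Q$, with $Ce^{-k\theta}<Q<C$, then no other smooth cell has the same response for all $T$.*

*Proof.* (i) By Lemma 4.2, the second cell has the same critical dose. Use the coordinate $y=\int_0^xdx/(f+Q)\in[0,\hat\delta]$. Regard
$$Z=\frac1{f+Q},\qquad P=(1-d)(1-QZ)$$
as functions of $y$. Then $Z_y=-f'/(f+Q)$ and $E=\int_0^{\hat\delta}Z_y^2\,dy$.

A pause is the time-$T$ flow of the vector field $P$, and a pulse is the time-$T$ flow of $1-P$. By Taylor's formula, a pause followed by a pulse is the map
$$y\mapsto y+T-\frac{T^2}2P_y+\frac{T^3}6\Big(P_y^2-(1+P)P_{yy}\Big)+O(T^4).$$
Substitution shows that this map increases the function
$$y+\frac T2P+\frac{T^2}{12}\Big((2P-1)P_y-\int_0^yP_y^2\Big)$$
by $T+O(T^4)$. Summing over the $m$ periods at $T=T_m$ gives
$$mT=\hat\delta+\frac T2\Big[P\Big]_0^{\hat\delta}+\frac{T^2}{12}\Big(\Big[(2P-1)P_y\Big]_0^{\hat\delta}-Q^2(1-d)^2E\Big)+O(T^3).$$
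The boundary terms agree for the two cells by Lemma 4.2. Hence $\hat\delta$ and $E$ agree.

(ii) Take $0\ne\chi\in C_c^\infty(V)$ with $\max|\chi|<\min|f'|$, and add $j^{-1}\chi(x)\sin jx$ to $f$. For large $j$ we can restore (2.1) by adding $O(1/j)$ multiples of two fixed functions in $C_c^\infty(V)$. The results are smooth cells. As $j\to\infty$, their values of $E$ tend to
$$E+\frac12\int\frac{\chi^2}{(f+Q)^3}\,dx>E .$$
By (i), $V$ is not blind.

(iii) The Cauchy–Schwarz inequality gives $E\ge(Z(\hat\delta)-Z(0))^2/\hat\delta$, with equality only if $Z$ is affine in $y$. For the exponential cell $Z_y=k$, so equality holds. A smooth cell with the same response has the same $E$, $\hat\delta$, $Z(0)$ and $Z(\hat\delta)$. It therefore has the same function $Z(y)$. This function determines the cell, since $dx=dy/Z$. ∎

**Remark 4.1.** Every ratio $Q/Q_c>1$ occurs among the cells in (iii).

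## 5 Example: the linear integrate-and-fire cell

Let $f$ be linear. After a change of the unit of time, $f(x)=\bar x-x$ and $Q_c=\theta-\bar x$. Call $\chi$ an *invisible direction* if $\chi=\partial_\varepsilon f_\varepsilon|_{\varepsilon=0}$ for some family of cells $(f_\varepsilon,\theta)$ that is smooth in $(\varepsilon,x)$, has $f_0=f$, and has a response independent of $\varepsilon$.

**Proposition 5.1.** *Consider the linear cell under width correction, with $A>Q_c$. If $Q<Q_c$, the invisible directions contain an infinite-dimensional space. If $Q>Q_c$, the only invisible direction is zero.*

*Proof.* The first statement follows from Theorem 4.3. Suppose that $Q>Q_c$ and that $\chi$ is invisible. By Lemma 4.2, $\chi$ vanishes to infinite order at $0$ and $\theta$. Extend it by zero to a smooth function on $\mathbb R$.

*An integral identity.* At $T=T_m$, every cell of the family travels from $0$ to $\theta$ in time $mT$. Differentiating in $\varepsilon$ gives
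$$\int_0^{mT}e^t\chi(x(t))\,dt=0,\qquad x(t)=\bar x+A\xi(t/T)-Ce^{-t}.$$
Here $C=\bar x+A\xi(0)$, and $\xi(s)=d+O(T)$ is the $1$-periodic solution of $\xi_s=-T\xi$ during pauses and $\xi_s=T(1-\xi)$ during pulses.

Put $\Theta(t,s)=e^t\chi(\bar x+A\xi(s)-Ce^{-t})$. Since $\bar x+Q>\theta$, its support in $t$ and its $t$-derivatives are bounded uniformly in $s$ and in small $T$. We have $x(t)\le O(T)$ for $t\le0$, and $x(t)\ge\theta-O(T)$ for $t\ge mT$. Extending the integral to $\mathbb R$ therefore changes it by $O(T^\infty)$. Moreover,
$$\int_{\mathbb R}\Theta(t,t/T)\,dt=\int_0^1T\sum_{j\in\mathbb Z}\Theta\big((j+s)T,s\big)\,ds=\int_0^1\!\!\int_{\mathbb R}\Theta(t,s)\,dt\,ds+O(T^\infty)$$
by Poisson summation. The inner integral equals $CS(\xi(s))$, where
$$S(\xi)=\int_0^\theta\frac{\chi(x)\,dx}{(\bar x+A\xi-x)^2}.$$
The function $S$ is holomorphic off the segment $[-\bar x/A,\,Q_c/A]$, which lies to the left of $d$.

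The function $\xi(s)$ oscillates between
$$\xi_+=\frac{1-e^{-dT}}{1-e^{-T}}\qquad\text{and}\qquad\xi_-=e^{-(1-d)T}\xi_+ .$$
Changing variables from $s$ to $\xi$, we find that
$$\int_{\xi_-}^{\xi_+}\frac{S(\xi)}{\xi(1-\xi)}\,d\xi\tag{5.1}$$
is $O(T^\infty)$ along the sequence $T_m$. It is analytic at $T=0$, so it vanishes for all small $T$.

*Analytic continuation.* Let
$$W(\xi)=d\log\xi+(1-d)\log(1-\xi),\qquad W'(\xi)=\frac{d-\xi}{\xi(1-\xi)} .$$
This function has a non-degenerate maximum at $d$, and $W(\xi_+)=W(\xi_-)$. Since (5.1) vanishes, a primitive of its integrand is even in the Morse coordinate of $W$ at $d$. It is therefore an analytic function of $W$. Differentiating, we get
$$S(\xi)=(d-\xi)\,\Xi(W(\xi))\tag{5.2}$$
near $d$, where $\Xi$ is real-analytic near $W(d)$.

By the Schwarz–Christoffel formula, $W$ maps the upper half-plane conformally onto the strip $-(1-d)\pi<\operatorname{Im}w<d\pi$, slit along $(-\infty,W(d)]$. Formula (5.2) extends $\Xi$ to this slit strip. The extension is real on $(W(d),\infty)$ by analyticity.

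The lower side of the slit corresponds to $d<\xi<1$, and the lower boundary of the strip corresponds to $\xi>1$. On both intervals $S$ is real and analytic. So $\Xi$ is continuous and real on the whole boundary of the strip $-(1-d)\pi<\operatorname{Im}w<0$. By repeated reflection, $\Xi$ is entire.

Consequently, (5.2) continues $S$ from the upper half-plane across every real $\xi\ne0,1$. On the other hand, integration by parts and the Plemelj formula give
$$\operatorname{Im}S(\xi+i0)=\pi\chi'(\bar x+A\xi).$$
Hence $\chi'$ is real-analytic on $(-\infty,\bar x)$ and on $(\bar x,\bar x+A)$. It vanishes on $(-\infty,0)$ and on $(\theta,\bar x+A)$. Therefore $\chi=0$. ∎

## 6 Conclusions

For analytic families of increasing, contracting circle maps with one discontinuity, the devil's staircase is a complete invariant of analytic conjugacy at equal parameters. Each of its non-constant pieces already carries this information. For analytic integrate-and-fire cells satisfying H.1–H.2 under square-wave input, any band of frequencies on which the firing-number is positive and not constant determines the vector field and the threshold.

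For smooth cells, the two ways of conserving the dose behave differently. Amplitude correction identifies the cell. Width correction leaves an infinite-dimensional ambiguity on any bounded range of frequencies, and on the whole range when the dose is subcritical.

We have not proved that every smooth cell is determined under width correction when $Q>Q_c$. In that regime we have excluded blind intervals, proved uniqueness for the exponential cells, and proved infinitesimal rigidity for the linear cell. All the results concern exact data, and no stability under measurement error is claimed.
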